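# The Optimisation Time of Easiest Functions for Contiguous Hypermutations with Arbitrary Flip Probability

Claude

*Autonomous unpublished manuscript*

**Abstract** Somatic contiguous hypermutation (CHM) selects a random segment of a cyclic bit string and flips each bit in it with probability $r$. For $r=1$, Corus et al. showed that MinBlocks is an easiest function with a unique optimum for the (1+1) CHM, and that it is optimised in expected time $\ln(2)n^2\pm O(n)$. However, $r=1$ is the only positive value for which the algorithm can be trapped forever. We ask how easy an easiest function is for the other values. For all $r\in(0,1]$ we prove that the smallest expected optimisation time from a uniform start, over all functions with a unique optimum, is
$$\Theta\big((rn^2+1/r)\,(1+(1-r)\ln n)\big).$$
Hence, for $r\ge1/2$, quadratic time is possible if and only if $1-r=O(1/\log n)$. It is achieved on a new function, GradedBlocks, even for values of $r$ at which MinBlocks takes time $e^{\Omega(n/\log n)}$. For $r=1/2$ we also determine the leading constant. The smallest expected time is $(1/4\pm o(1))\,n^2\ln n$, and it is attained asymptotically by maximising the length of the longest 1-block.

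**Keywords** Running time analysis · Theory · Artificial immune systems · Easiest functions · Drift analysis

## 1 Introduction

The time that a search heuristic needs on an easiest function limits its performance on every problem in the class considered. The structure of such a function also shows what kind of guidance the variation operator can use.

For standard bit mutation these questions are well understood. OneMax is an easiest function with a unique optimum for the (1+1) EA [3], and this extends to all mutation-based algorithms with mutation rates up to $1/2$ [12, 14]. Wilson [13] has recently described further easiest functions for this operator. Doerr, Janett and Lengler [4] considered static unbiased operators that flip exactly $i$ bits with probability $p_i$. They proved a lower bound of $(1-o(1))\,n\ln n/(p_1+p_{n-1})$ for all functions with a unique optimum, provided that $p_1+p_{n-1}=n^{-o(1)}$. All these results use invariance under permutations of the bits, which allows progress to be measured through Hamming distances.

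The contiguous hypermutation operator of the B-cell algorithm [9] lacks this invariance. Its runtime analysis has concentrated on the case $r=1$, in which the selected segment is inverted. For this case Jansen and Zarges [7] proved a lower bound of $\Omega(n^2)$ for functions with a unique optimum and showed that OneMax takes time $\Theta(n^2\log n)$. Using the framework of He, Chen and Yao [5], Corus et al. [2] then found an easiest function, MinBlocks, with expected optimisation time $\ln(2)n^2\pm O(n)$. There is no logarithmic factor because any two block boundaries can be removed together, however far apart they are.

With $r=1$ the algorithm may never find an optimum [1, 7]. With $0<r<1$ every search point can be reached in one step, but a long mutation leaves unflipped bits behind and so creates new boundaries. This raises the question of whether any fitness function retains the advantage of MinBlocks, and how close to 1 the parameter has to be. To our knowledge, easiest functions for $r<1$ have not been studied.

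We determine the order of the smallest expected optimisation time for every $r$. For functions with a unique optimum and a uniform start, the results are as follows.

| Flip probability | Smallest expected time | Bound attained on |
|---|---|---|
| $0<r\le 1/n$ | $\Theta(\log(n)/r)$ | OneMax |
| $1/n\le r\le 15/16$ | $\Theta(rn^2\log n)$ | OneMax |
| $r=1/2$ | $\frac14n^2\ln n\pm O(n^2\log\log n)$ | MaxBlock |
| $15/16\le r\le1$ | $\Theta(n^2+(1-r)n^2\log n)$ | GradedBlocks |

Quadratic time thus remains possible when a typical mutation leaves $\Theta(n/\log n)$ bits of its segment unflipped. For $r=1/2$, the best possible time is asymptotically half of the time $n\ln n/p_1$ needed with single-bit flips. For every constant $r\le1/2$, we show that OneMax is within a factor $2+o(1)$ of an easiest function. We do not claim that the functions in the table are exactly easiest.

Section 2 introduces the algorithm and our tools. Section 3 presents the easy functions. Section 4 contains the main technical contribution, lower bounds that hold for all fitness functions with a unique optimum. They also apply to populations and non-elitist selection. The bounds are combined in Sect. 5.

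## 2 Preliminaries

The positions $0,\dots,n-1$ of $x\in\{0,1\}^n$ are arranged on a cycle. An *arc* is a set of consecutive positions. A *1-block* is a maximal arc of 1-bits, and 0-blocks are defined likewise. We write $|x|_0$ for the number of 0-bits and $z^+=\max\{z,0\}$.

> **Algorithm 1** (1+1) CHM with parameter $r\in(0,1]$
>
> Choose $x\in\{0,1\}^n$ uniformly at random and repeat:
> 1. Choose $p\in\{0,\dots,n-1\}$ and $l\in\{0,\dots,n\}$ independently and uniformly.
> 2. Create $x'$ from $x$ by flipping each of the bits $p,\dots,p+l-1 \pmod n$ independently with probability $r$.
> 3. Replace $x$ by $x'$ if $f(x')>f(x)$.

All results also hold with "$\ge$" in line 3. We call $S=(p,l)$ the *segment*, and we also use $S$ for its set of positions. There are $N=n(n+1)$ equally likely segments. The *optimisation time* is the number of mutations until an optimum is found.

**Definition 1** $T^*(n,r)$ is the minimum of the expected optimisation time of Algorithm 1 over all $f\colon\{0,1\}^n\to\mathbb R$ with a unique global optimum.

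An easiest function in the sense of [2, 5] attains this minimum. The set of flipped bits is independent of $x$, so we may assume that the optimum is $1^n$. All asymptotics are for $n\to\infty$. Unless $r$ is declared constant, it may depend on $n$, and hidden constants do not depend on it.

For upper bounds we use variable drift.

**Theorem 2** (Variable Drift [8, 10]) *Let $(X_t)$ be a non-increasing process on a finite subset of $\{0\}\cup[1,b]$. Let $h\colon[1,b]\to(0,\infty)$ be continuous and non-decreasing. Suppose that, given any history with $X_t>0$, the expectation of $X_t-X_{t+1}$ is at least $h(X_t)$. Then the expected hitting time of $0$ is at most $1/h(1)+\int_1^b dz/h(z)$.*

For lower bounds we use a form of additive drift [6] that does not refer to the fitness function. As in [4], it is applied to the smallest potential seen so far.

**Lemma 3** *Let $g\colon\{0,1\}^n\to[0,\infty)$ satisfy $g(1^n)=0$ and $E\big((g(x)-g(x'))^+\big)\le\delta$ for all $x$. Then $T^*(n,r)\ge E(g(x_0))/\delta$, where $x_0$ is uniformly random.*

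*Proof* Let $X_t$ be the smallest value of $g$ among the search points created up to time $t$. Mutating any one of these points, $x$, decreases $X_t$ by at most $(g(x)-g(x'))^+$. We may assume that the optimisation time $T$ has finite expectation. Since $X_T=0$, we obtain $E(X_0)=E\big(\sum_{t<T}(X_t-X_{t+1})\big)\le\delta E(T)$. □

## 3 Easy Functions

### 3.1 OneMax and MinBlocks

We first see what standard arguments give for the two known easiest functions. OneMax counts the 1-bits. MinBlocks ranks $1^n$ first, $0^n$ second, and all other strings by increasing number of 1-blocks.

**Theorem 4** *The expected optimisation time on* OneMax *is $O((rn^2+1/r)\log n)$, and it is at most $(r+o(1))\,n^2\ln n$ for constant $r$. On* MinBlocks *it is at least $(n+1)r^{-n}/2$.*

*Proof* Each position lies in $l$ segments of length $l$. A given bit is therefore the only one to flip with probability
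$$q=\frac1N\sum_{l=1}^n lr(1-r)^{l-1}.$$
The expected time on OneMax is at most $\sum_{i=1}^n1/(iq)\le(1+\ln n)/q$. With $m=\min\{n,\lfloor1/r\rfloor\}$, the first $m$ terms give $Nq\ge rm^2/(2e)$, so $1/q=O(rn^2+1/r)$. For constant $r$ we have $Nq\to1/r$.

For MinBlocks we use the symmetry argument of [2, Theorem 12]. A non-constant string has the same fitness as its complement. Hence the first constant string reached is $0^n$ with probability $1/2$. From there all bits must flip at once, which has probability $r^n/(n+1)$. □

In particular, MinBlocks takes expected time at least $e^{n/\ln n}$ for $r=1-1/\ln n$.

### 3.2 Flip Probabilities Close to 1

We replace the count of block boundaries by a weighted count. A long mutation can then remove one expensive boundary at the cost of many cheap ones. Exponentially growing weights are familiar from drift functions for linear functions [14]. Here they define the fitness itself.

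**Definition 5** Let $L\ge1$ be an integer and put $x[n]=1$. Call $i\in\{0,\dots,n-1\}$ a *boundary* of $x$ if $x[i]\ne x[i+1]$. We define
$$\Phi(x)=\sum_{i\text{ boundary of }x}2^{\lfloor i/L\rfloor},\qquad \mathrm{GradedBlocks}_L(x)=-\Phi(x).$$

The unique optimum is $1^n$.

**Theorem 6** *Let $\varepsilon=1-r\le1/16$ and $L=\min\{n,\lfloor1/(16\varepsilon)\rfloor\}$, with $L=n$ if $\varepsilon=0$. The expected optimisation time on $\mathrm{GradedBlocks}_L$ is at most*
$$N\big(96+17\ln(n)/L\big)=O(n^2+\varepsilon n^2\log n).$$

*Proof* Consider a segment from $a$ to $b$, where $0\le a\le b\le n-1$. We view the mutation as an inversion of the segment, followed by *noise* that flips each of its bits with probability $\varepsilon$. The inversion changes the boundary status only of $b$ and, if $a>0$, of $a-1$. A noise flip at $j$ increases $\Phi$ by at most $2\cdot2^{\lfloor j/L\rfloor}$.

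Let *zone* $z$ consist of the positions $i$ with $\lfloor i/L\rfloor=z$, and let $k_z$ be the number of boundaries in it.

Suppose that $b$ is a boundary in a zone $z\ge1$ and that $0\le a<zL$. The inversion decreases $\Phi$ by at least $2^z-2^{z-1}$. The noise increases it by at most $2\varepsilon L2^{z+1}\le2^{z-2}$ in expectation. Each of these $zL$ segments thus yields an expected decrease of at least $2^{z-2}$.

Suppose next that $b$ is a boundary in zone 0, and that $a=0$ or $a-1$ is a boundary. With probability at least $1-\varepsilon L\ge15/16$ there is no noise. Without noise, the decreases over all these segments sum to $k_0+2\binom{k_0}2=k_0^2$.

Selection discards all increases of $\Phi$, so its drift $\Delta$ satisfies
$$N\Delta\ge\frac{15}{16}k_0^2+\frac L4\sum_{z\ge1}z2^zk_z.$$
Let $\Phi\le4L$. Either $k_0\ge\Phi/2$, or the second term is at least $L\Phi/8\ge\Phi^2/32$. In both cases $N\Delta\ge\Phi^2/48$.

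Let $\Phi\ge4L$, and put $u=\log_2(\Phi/L)\ge2$ and $z_0=\lfloor u\rfloor-1\ge u/3$. The zones below $z_0$ contribute less than $L2^{z_0}\le\Phi/2$ to $\Phi$. Hence $N\Delta\ge L\Phi u/24$.

The two bounds are increasing in $\Phi$ and agree at $\Phi=4L$. Since $u\le2n$, Theorem 2 bounds the expected time by
$$N\left(48+48+\frac{24\ln2}{L}\int_2^{2n}\frac{du}u\right)\le N\left(96+\frac{17\ln n}L\right).$$
Finally, $1/L\le1/n+32\varepsilon$. □

### 3.3 Flip Probability 1/2

For $r=1/2$ the segment is overwritten with uniformly random bits. Long mutations are still useful if all 0-bits are kept in one arc.

**Definition 7** $\mathrm{MaxBlock}(x)$ is the largest number of positions in an arc that contains only 1-bits.

**Theorem 8** *For $r=1/2$ the expected optimisation time on* MaxBlock *is at most $\frac14n^2\ln n+O(n^2)$.*

*Proof* Let $m=n-\mathrm{MaxBlock}(x)\ge1$. Choose an arc of $m$ positions, from $a$ to $b$, that contains all 0-bits. Consider the segment from $a-j$ to $a+i-1$, where $0\le j\le n-m$ and $1\le i\le m-1$. For $1\le d\le i$, its first $j+d$ bits are all set to 1 with probability $2^{-j-d}$. In that case $m$ decreases by at least $d$. The expected decreases over these segments therefore sum to at least
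$$\sum_{j=0}^{n-m}2^{-j}\sum_{i=1}^{m-1}(1-2^{-i})\ge(2-2^{m-n})(m-2).$$
These segments contain $a$ but not $b$. Their mirror images contain $b$ but not $a$, and contribute the same amount. In addition, the segment consisting of $a$ alone shows that the drift is always at least $1/(2N)$.

We distinguish $m\le n/2$ from $m>n/2$ and find that the drift is at least
$$h(m)=\frac1N\max\Big\{\tfrac12,\ \min\big\{(4-2^{1-n/2})(m-2),\ n-4\big\}\Big\}.$$
Theorem 2 gives the bound $N\big(\ln(n)/4+O(1)\big)$. □

## 4 Lower Bounds for All Functions with a Unique Optimum

Let $s=\min\{r,1-r\}$. In Sects. 4.1–4.4 we assume that $s\ge n^{-1/8}$ and that $n$ is sufficiently large. The other values of $r$ are treated in Sect. 4.5.

The number of 0-bits and the number of blocks are unsuitable as potentials, since both can be reduced very quickly from a random string. We instead count the long windows that contain a 0-bit. Even this number can fall too quickly if mutations may cross stretches of 1-bits at no cost. We therefore add a second potential, which charges for such mutations and can itself decrease only slowly.

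### 4.1 Notation and Definition

A set of positions is *clean* in $x$ if it contains only 1-bits, and *dirty* otherwise. A quantity is *negligible* if it is $n^{-\omega(1)}$, uniformly in $x$, $S$ and $r$. Put
$$\Lambda=\lceil\ln^2(n)/s\rceil,\qquad B=\Lambda^6,\qquad A=\Lambda^7=o(n).$$
Given $S$, the bits of $x'$ are independent, and each bit in $S$ equals 1 with probability at most $1-s$. Any $\Lambda$ given positions of $S$ are thus clean in $x'$ with probability at most
$$(1-s)^\Lambda\le e^{-\ln^2n}. \tag{1}$$
A segment is *wasteful* if it contains an arc of $B$ positions that is clean in $x$.

A *window* is an arc of $A$ positions. Let $U(x)$ be the number of dirty windows. Every 0-bit is the last position of a dirty window, so $U(x)\ge|x|_0$.

For the second potential, partition the cycle into $M=\lfloor n/\Lambda\rfloor$ arcs, called *cells*, each with between $\Lambda$ and $2\Lambda$ positions. For a non-empty set $K$ of cells, let $d_1,\dots,d_{|K|}$ be the cyclic distances between successive members. These are measured in cells and sum to $M$. Define
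$$W(K)=16^{|K|}\prod_id_i^{-3},\qquad W(\emptyset)=1.$$
The *gaps* of $K$ are the maximal runs of consecutive cells outside $K$. The empty set has one gap, which consists of all cells.

**Definition 9** We define
$$Z(x)=\sum_{K\text{ clean in }x}W(K),\qquad\Psi(x)=\ln\frac{Z(1^n)}{Z(x)},\qquad V(x)=U(x)+\frac{\Psi(x)}{\Lambda^3}.$$

Since $1\le Z(x)\le Z(1^n)\le17^M$, we have $0\le V=O(n)$ and $V(1^n)=0$. The form of $W$ is borrowed from the Poland–Scheraga model of DNA denaturation [11]. Its purpose here is that an isolated clean cell inside a long dirty region earns almost nothing.

We need the following inequality, in which the sum is over positive integers:
$$\sum_{d_0+\dots+d_k=d}\ \prod_{i=0}^kd_i^{-2}\le7^kd^{-2}. \tag{2}$$
For $k=1$ it follows from $(d_0d_1)^{-2}\le2d^{-2}(d_0^{-2}+d_1^{-2})$ and $4\pi^2/6<7$. The general case follows by induction.

### 4.2 The Auxiliary Potential

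We first show that $\Psi$ decreases slowly.

**Lemma 10** *For all $x$ we have $E\big((Z(x')/Z(x)-1)^+\big)=O(\Lambda^2|x|_0/N)$.*

*Proof* The quantity $(Z(x')-Z(x))^+$ is at most the total weight of the sets $K$ that are dirty in $x$ and clean in $x'$. For such a set, let $J$ consist of the cells of $K$ that $S$ meets. Put $k=|J|\ge1$ and $K_0=K\setminus J$.

The set $K_0$ is clean in $x$. The segment lies in one gap $D$ of $K_0$. This gap contains $J$, and hence a cell that is dirty in $x$. All but at most two cells of $J$ lie entirely in $S$. By (1), given $S$, the set $K$ is clean in $x'$ with probability at most $256^{2-k}$.

Fix $K_0$, $D$ and $k$, and let $|D|$ be the number of cells in $D$. We claim that the sum over all compatible $J$ and $S$ satisfies
$$\sum_{J,S}W(K_0\cup J)\le8\Lambda^2\cdot112^k\,|D|\,W(K_0). \tag{3}$$
If $K_0\ne\emptyset$, then $J$ splits the distance $d=|D|+1\le2|D|$ into parts $d_0,\dots,d_k$, and
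$$W(K_0\cup J)=W(K_0)\,16^kd^3\prod_id_i^{-3}.$$
The segment starts in one of $d_0$ cells and ends in one of $d_k$ cells. There are thus at most $4\Lambda^2d_0d_k$ choices for it. Since $d_0d_k\prod_id_i^{-3}\le\prod_id_i^{-2}$, inequality (2) gives (3).

If $K_0=\emptyset$, then $J$ is determined by one of its cells and $k$ distances with sum $M$. There are $N\le8\Lambda^2M^2$ segments. By (2), the sum is at most $8\Lambda^2M^2\cdot M\cdot16^k7^{k-1}M^{-2}$, which again gives (3).

The series $\sum_k112^k256^{2-k}$ converges. Hence
$$E\big((Z(x')/Z(x)-1)^+\big)=O(\Lambda^2/N)\cdot\Gamma,$$
where $\Gamma$ is defined as follows. Draw a set $K_0$ that is clean in $x$ with probability $W(K_0)/Z(x)$. Then $\Gamma$ is the expected total number of cells in those gaps of $K_0$ that contain a dirty cell.

It remains to show that $\Gamma\le9|x|_0$. Let $D$ be a run of $\ell$ cells, of which $m\ge1$ are dirty. On the sets $K_0$ that have $D$ as a gap, adding all clean cells of $D$ is an injective map to clean sets. It multiplies the weight by at least $16^{\ell-m}8^{-m}$, because any new distances satisfy $\sum_i(d_i-1)=m$ and $d_i\le2^{d_i-1}$. Thus $D$ is a gap with probability at most $2^{7m-4\ell}$.

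If $\ell\ge3m$, this probability is at most $2^{-\ell}$. There are at most $|x|_0$ dirty cells, and each lies in at most $\ell$ runs of length $\ell$. These runs therefore contribute at most $|x|_0\sum_\ell\ell^22^{-\ell}=6|x|_0$ to $\Gamma$. The gaps of any one set $K_0$ are disjoint, so those with $\ell<3m$ contribute at most $3|x|_0$. □

Next we show that wasteful segments are expensive.

**Lemma 11** *Given a wasteful segment $S$, we have $\Psi(x')\ge\Psi(x)+2\Lambda^4$ except with negligible probability.*

*Proof* Put $h=2\Lambda^4$. Since $B\ge2\Lambda(h+2)$, the segment contains a set $H$ of $h$ consecutive cells that are clean in $x$.

Split every set $K$ into $K_0$ and $J$ as in the previous proof, now allowing $J=\emptyset$. For fixed $K_0$, inequality (2) shows that the sets with $|J|=k$ have total weight at most $n\,112^kW(K_0)$. Each is clean in $x'$ with probability at most $256^{2-k}$, and only if $K_0$ is clean in $x$. Hence
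$$E(Z(x')\mid S)=O(n)\sum_{K_0}W(K_0),$$
where $K_0$ ranges over the sets that are clean in $x$ and do not meet $S$.

On these sets, $K_0\mapsto K_0\cup H$ is an injective map to sets that are clean in $x$. It multiplies the weight by at least $16^hn^{-6}$. Thus $E(Z(x')\mid S)=O(n^7)16^{-h}Z(x)$. By Markov's inequality, the event $Z(x')>e^{-h}Z(x)$ has probability $O(n^7)(e/16)^h$, which is negligible. □

### 4.3 The Number of Dirty Windows

Let $Y$ be the number of windows that are dirty in $x$ and clean in $x'$. Then $U(x)-U(x')\le Y$.

**Lemma 12** *Given any segment, $Y\le2A$ except with negligible probability. If its length is at least $\Lambda$, then $Y\le2\Lambda$ except with negligible probability.*

*Proof* Every window counted by $Y$ meets $S$. If $l<\Lambda$, at most $A+\Lambda\le2A$ windows do so.

Let $l\ge\Lambda$. By (1) and a union bound, we may assume that no $\Lambda$ successive positions of $S$ are clean in $x'$. A clean window that meets $S$ must then end in one of the first $\Lambda$ positions of $S$ or start in one of the last $\Lambda$. □

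The next lemma is the source of the leading constant.

**Lemma 13** *For all $x\ne1^n$,*
$$\sum_{S\text{ not wasteful}}E(Y\mid S)\le\frac2s\Big(1+\frac{16}\Lambda\Big)U(x)+n^{-\omega(1)}.$$

*Proof* We sum, over all dirty windows $Q$ and all non-wasteful segments $S$, the probability that $Q$ becomes clean given $S$. This probability is zero unless $S$ contains all 0-bits of $Q$. By (1), the at most $nN$ pairs with $|Q\cap S|\ge\Lambda$ contribute a negligible amount. We divide the remaining pairs into two cases.

*Case 1: $S\subseteq Q$.* The 0-bits of $Q$ then lie within fewer than $\Lambda$ consecutive positions. Call a dirty window with this property *thin*, and let $U_1$ be the number of thin windows.

Suppose that $S$ starts $j$ positions before the first 0-bit of $Q$ and ends $j'$ positions after the last one. Then $Q$ becomes clean with probability at most $r(1-r)^{j+j'}$. The sum over $j,j'\ge0$ is $1/r\le1/s$. This case therefore contributes at most $U_1/s$.

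*Case 2: $S\not\subseteq Q$.* Now $Q\cap S$ consists of an initial piece of $Q$, a final piece, or both. The rest of $Q$ is a clean arc of more than $A-\Lambda\ge A/2$ positions.

Call a 1-block *long* if it has at least $A/2$ positions. The windows that end in its first $\lceil A/2\rceil$ positions are dirty, so there are at most $2U(x)/A$ long blocks. Delete from the cycle all 1-blocks with at least $B$ positions. Let $\mathcal C$ be the family of those remaining arcs that are adjacent to a long block. Then
$$|\mathcal C|\le4U(x)/A. \tag{4}$$

Suppose that the final piece contains a 0-bit, and let $a$ be the first one in this piece. It directly follows a long block, so it is the first position of some $C\in\mathcal C$. The final piece runs from the first position of $S$, say $a-j$, to the last position of $Q$, say $a+i$. It becomes clean with probability at most $(1-r)^j\,r\,(1-s)^i$. The sum over $i,j\ge0$ is $1/s$.

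Given $a$, $i$ and $j$, the pair $(Q,S)$ is determined by the last position of $S$. The arc $C$ is followed by at least $B$ 1-bits, and $S$ is not wasteful. There are thus at most $|C|+B$ choices for this position.

If there is no 0-bit in a final piece, then the initial piece contains one, and the mirrored argument applies. Case 2 therefore contributes at most $\frac2s\sum_{C\in\mathcal C}(|C|+B)$.

We now combine the two cases. Any $B$ consecutive positions of an arc $C\in\mathcal C$ contain a 0-bit. A window whose last $3B$ positions lie in $C$ thus contains two 0-bits more than $B$ apart. It is dirty and not thin. Hence
$$U_1+\sum_{C\in\mathcal C}(|C|-3B)\le U(x).$$
The two cases together contribute at most $\frac2s\big(U(x)+4B|\mathcal C|\big)$. The claim follows from (4) and $B/A=1/\Lambda$. □

### 4.4 Expected Optimisation Time

**Theorem 14** *If $s=\min\{r,1-r\}\ge n^{-1/8}$, then*
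$$T^*(n,r)\ge\frac s2\,n^2\big(\ln n-7\ln(1/s)-O(\log\log n)\big).$$

*Proof* Let $x\ne1^n$, so that $V(x)\ge U(x)\ge1$. For a wasteful segment, Lemmas 11 and 12 give
$$V(x)-V(x')\le2\Lambda-2\Lambda^4/\Lambda^3=0$$
except with negligible probability. For the other segments we use
$$(V(x)-V(x'))^+\le Y+\Lambda^{-3}(Z(x')/Z(x)-1)^+,$$
which follows from $\ln z\le z-1$. Recall that $V=O(n)$ and $|x|_0\le U(x)$. Lemmas 10 and 13 now give
$$E\big((V(x)-V(x'))^+\big)\le\frac2{sN}\big(1+O(1/\Lambda)\big)V(x). \tag{5}$$

By Lemma 10 and Markov's inequality, the event $\Psi(x)-\Psi(x')>\Lambda$ has negligible probability. Together with Lemma 12, this shows that $V(x)-V(x')\le3A$ except with negligible probability.

Put $g=\ln(1+V/(3A))=O(\log n)$. If $V$ decreases by an amount $t\in[0,3A]$, then $g$ decreases by
$$\ln\frac{3A+V(x)}{3A+V(x)-t}\le\frac t{V(x)}.$$
By (5), Lemma 3 applies with $\delta=\frac2{sN}(1+O(1/\Lambda))$.

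By a Chernoff bound, $V(x_0)\ge|x_0|_0\ge n/3$ with probability $1-e^{-\Omega(n)}$. In that case
$$g(x_0)\ge\ln\frac n{9A}=\ln n-7\ln(1/s)-O(\log\log n).$$
Since $\ln(n)/\Lambda=o(1)$, the theorem follows. □

### 4.5 Extreme Flip Probabilities

For small $r$ it is enough to follow the removal of the last $n^{1/8}/2$ zeros.

**Lemma 15** *If $r\le n^{-1/8}$, then $T^*(n,r)=\Omega((rn^2+1/r)\log n)$.*

*Proof* We may assume that $r\le1/10$. Put $w=|x|_0$ and $G=w-|x'|_0$. Consider a segment of length $l$ that contains $a$ zeros. The event $G\ge1$ requires one of them to flip. Summing over the choice of this bit gives
$$E(2^G\mathbf 1_{G\ge1}\mid S)\le2ra(1+r)^{a-1}(1-r/2)^{l-a}\le2ra\,e^{2rw}(1-r/2)^l,$$
where we used $(1+r)/(1-r/2)\le1+2r$.

Over all segments of length $l$, the numbers $a$ sum to $lw$. Moreover, $\sum_{l\le n}l(1-r/2)^l\le\min\{N/2,\,4/r^2\}$. With $\delta_0=\min\{r,1/(rN)\}$ we obtain
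$$E(2^G\mathbf 1_{G\ge1})\le8we^{2rw}\delta_0. \tag{6}$$

Let $R=n^{1/8}/2$ and $g(x)=\ln(1+\min\{w,R\})$. Suppose that $w\le2R$, so that $rw\le1$. For $1\le G\le w$, the decrease of $g$ is at most
$$\frac G{1+w-G}\le\frac{G(G+1)}{1+w}\le\frac{2^{G+1}}{1+w}.$$
By (6), $E\big((g(x)-g(x'))^+\big)=O(\delta_0)$.

Suppose that $w>2R$. Then $g$ decreases only if $G>w/2$, and it decreases by at most $w$. By (6) and Markov's inequality, the same expectation is at most $8w^2e^{2rw}2^{-w/2}\delta_0=O(\delta_0)$.

Finally, $g(x_0)=\ln(1+R)$ with probability $1-e^{-\Omega(n)}$. Lemma 3 gives the claim. □

For $r$ close to 1 we extend the quadratic bound of Jansen and Zarges [7].

**Lemma 16** *If $r\ge1/2$, then $T^*(n,r)=\Omega(n^2)$.*

*Proof* Put $\varepsilon=1-r$. Fix $v\notin\{0^n,1^n\}$ with $z$ zeros that form $b$ blocks. We bound the sum over all segments of $\Pr(x\oplus x'=v\mid S)$.

The $n$ segments of length $n$ contribute $nr^{n-z}\varepsilon^z\le\binom nzr^{n-z}\varepsilon^z\le1$. A shorter segment can produce $v$ only if its complement lies in one 0-block of $v$. It then contains the other $b-1$ blocks, as well as $j$ and $j'$ positions at the two ends of that block. These segments contribute at most
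$$b\varepsilon^{b-1}\sum_{j,j'\ge0}\varepsilon^{j+j'}\le4.$$
Hence $\Pr(x\oplus x'=v)\le5/N$. We apply Lemma 3 with $\delta=10/N$ to the indicator function of $x\notin\{0^n,1^n\}$. □

## 5 The Optimisation Time of Easiest Functions

**Theorem 17** *Uniformly for $r\in(0,1]$,*
$$T^*(n,r)=\Theta\big((rn^2+1/r)\,(1+(1-r)\ln n)\big).$$
*For every constant $r\in(0,1)$,*
$$\Big(\frac{\min\{r,1-r\}}2-o(1)\Big)n^2\ln n\le T^*(n,r)\le(r+o(1))\,n^2\ln n.$$
*Moreover,*
$$\tfrac14n^2\ln n-O(n^2\log\log n)\le T^*(n,1/2)\le\tfrac14n^2\ln n+O(n^2).$$

*Proof* The upper bound in the first statement follows from Theorem 4 for $r\le15/16$, and from Theorem 6 otherwise.

For the lower bound, Lemma 15 covers $r\le n^{-1/8}$. Theorem 14 gives $\Omega(sn^2\log n)$ whenever $s\ge n^{-1/8}$. This covers $n^{-1/8}\le r\le1/2$. Together with Lemma 16, it also covers $1/2\le r\le1-n^{-1/8}$. For larger $r$ we have $(1-r)\ln n=o(1)$, and Lemma 16 suffices.

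The second statement follows from Theorems 4 and 14, and the third from Theorems 8 and 14. □

**Corollary 18** *Let $r=r(n)\ge1/2$. There are functions with a unique optimum that the (1+1) CHM optimises in expected time $O(n^2)$ if and only if $1-r=O(1/\log n)$.*

The lower bounds hold for a much larger class of algorithms. Suppose that an algorithm starts with polynomially many uniformly random search points, and creates each further one by applying CHM with parameter $r$ to an earlier point of its choice. The proof of Lemma 3 still applies, with $g(x_0)$ replaced by the smallest initial value of $g$. In each application our bound on $g(x_0)$ failed only with probability $e^{-\Omega(n)}$. By a union bound, all lower bounds in Theorem 17 hold for such an algorithm.

## 6 Conclusions

We have determined, for every flip probability, the order of the expected optimisation time of the (1+1) CHM on an easiest function with a unique optimum. The quadratic time that Corus et al. obtained for $r=1$ remains possible up to $1-r=\Theta(1/\log n)$, although MinBlocks becomes superpolynomially hard much earlier. For constant $r<1$, no fitness function with a unique optimum and no selection scheme avoids the factor $\log n$. For $r=1/2$, MaxBlock is easiest up to a factor $1+o(1)$.

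The leading constant remains open for constant $r\notin\{1/2,1\}$. For $r<1/2$ our bounds differ by a factor of 2, and it would be interesting to know whether OneMax is asymptotically easiest for all sufficiently small constants $r$. An explicit description of exactly easiest functions for $r<1$ is also open.
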